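\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Scos}{\Sigma^{\mathrm{cos}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian minima and the volumetric zone conjecture up to an absolute constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kunisky (2026) conjectured that $n$ spherical zones of equal width leave the least of $\SS^{d-1}$ uncovered when they form an evenly spaced fan, and that $\min_i |g_i|$ for $g \sim \N(0,\Sigma)$ is stochastically smallest among correlation matrices when $\Sigma_{ij} = \cos(\pi(i-j)/n)$.
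We prove both statements up to an absolute constant factor in the uncovered measure and in the tail probability.
The factor does not depend on the dimension, the number of zones, or the width, however small the quantities being compared.
The result also holds for zones of arbitrary unequal widths, and so is a volumetric form of the full zone theorem of Jiang and Polyanskii (2017).
We obtain the Gaussian conjecture exactly in two cases: at all thresholds when $\|\Sigma\| \leq n/5$, and at thresholds $t$ for which $nt^2\sum_{i \geq 3}\lambda_i(\Sigma)$ exceeds an absolute constant.
Our method also gives a dimension-free stability estimate for the zone theorem.
We do not prove the exact conjectures in general.
\end{abstract}

\section{Introduction}

For an $n \times n$ correlation matrix $\Sigma$, let
\[
  M(\Sigma) := \min_{1 \leq j \leq n} |g_j|, \qquad g \sim \N(0,\Sigma).
\]
Litvak \cite{Lit18} asked whether the regular simplex minimizes the moments of this random variable.
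Kunisky \cite{Kun26} showed that it does not, using the rank-two matrix $\Scos_{ij} = \cos(\pi(i-j)/n)$, and proposed that this example cannot be improved at any threshold.

\begin{conjecture}[Conjecture 3.1 of \cite{Kun26}]
\label{conj:gauss}
For all $n \times n$ correlation matrices $\Sigma$ and all $t \geq 0$,
\[
  \PP[M(\Sigma) \geq t] \geq \PP[M(\Scos) \geq t].
\]
\end{conjecture}

He derived this from a second conjecture about the zones $Z(u,\alpha) := \{x \in \SS^{d-1} : |\la x,u\ra| \leq \sin\alpha\}$, which we state in terms of the uncovered set.

\begin{conjecture}[Conjecture 4.1 of \cite{Kun26}]
\label{conj:zone}
For all $d \geq 2$, $n \geq 1$, and $\alpha \in [0,\pi/2]$, the measure of $\SS^{d-1} \setminus \bigcup_{j=1}^n Z(u_j,\alpha)$ is smallest when the $u_j$ span evenly spaced lines in a plane.
\end{conjecture}

This note bounds how much any configuration can improve on these candidates.
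We show that there is an absolute constant $c>0$ such that
\begin{equation}
\label{eq:intro}
  \PP[M(\Sigma) \geq t] \geq c\,\PP[M(\Scos) \geq t] \quad \text{for all } n, \Sigma, t,
\end{equation}
and that the same holds for the uncovered measure in Conjecture~\ref{conj:zone}.

Losing a constant in the measure is much more demanding than losing one in the width.
The geometric statement still implies the sharp covering theorem of Jiang and Polyanskii \cite{JP17}, and \eqref{eq:intro} identifies the smallest possible tail up to a constant, including its polynomial prefactor.
The best previous tail bound that we know of follows from the partial plank covering theorem of Bakaev and Polyanskii \cite{BP26}.
It gives $\PP[M(\Sigma) \geq t] \geq \PP[|g_1| \geq nt]$, whose exponent is too large by a factor tending to $\pi^2/4$ as $n$ grows.

Our results extend the setting of the conjectures in two ways.
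The zones may have different widths, and the Gaussian coordinates different thresholds.
Also, the constant $c$ improves as the configuration moves away from a plane, so that sufficiently nonplanar configurations satisfy the conjectured inequalities exactly.

\paragraph{Organization}
We begin by describing the candidate optimizer for unequal widths and stating the main result (Theorem~\ref{thm:main}).
We then introduce a potential on the sphere whose maximizers avoid the zones, which already proves a stable zone theorem (Theorem~\ref{thm:stable}).
Next, we use this potential to move a set of positive volume into the uncovered region (Section~\ref{sec:transport}).
The consequences for Gaussian minima, including the exact cases of Conjecture~\ref{conj:gauss}, are Theorem~\ref{thm:gauss}, Corollary~\ref{cor:gauss}, and Theorem~\ref{thm:spread}.
Earlier work and what remains open are discussed in Section~\ref{sec:discussion}.

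\paragraph{Notation}
The uniform probability measure on $\SS^{d-1}$ is $\sigma_{d-1}$, the unit ball of $\RR^d$ is $B^d$, and $a_+ := \max(a,0)$.
Eigenvalues $\lambda_1 \geq \lambda_2 \geq \cdots$ are listed in decreasing order, and $\|\cdot\|$ is the operator norm.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Fans of zones of arbitrary widths}
\label{sec:fan}

Let $d \geq 2$, let $u_1,\dots,u_n \in \SS^{d-1}$, and let $t_1,\dots,t_n > 0$.
Define
\[
  A := \{x \in \RR^d : |\la x,u_j\ra| \geq t_j \text{ for all } j\},
  \qquad
  U(u,t) := \sigma_{d-1}(A \cap \SS^{d-1}).
\]
If $t_j = \sin\alpha_j$, then $U(u,t)$ is the measure left uncovered by the zones $Z(u_j,\alpha_j)$.

The \emph{critical radius} is the unique $R \geq \max_j t_j$ with $\sum_j \arcsin(t_j/R) = \pi/2$.
Thus $R<1$ exactly when the zones have total width less than $\pi$.
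Set
\[
  \vartheta_j := \arcsin(t_j/R), \qquad p_j := \frac{2}{\pi}\vartheta_j, \qquad \omega := 1 - \max_j p_j,
\]
and label the zones so that $p_1$ is largest.
The $p_j$ sum to 1, and
\begin{equation}
\label{eq:cos}
  \omega \leq 1-p_j \leq \cos\vartheta_j \leq \frac{\pi}{2}(1-p_j).
\end{equation}
We measure nonplanarity using $\Pi := \sum_j p_j u_j u_j^\top$ and
\begin{equation}
\label{eq:eta}
  \eta^2 := 1 - \lambda_1(\Pi) - \lambda_2(\Pi) = \min_{\dim E = 2} \sum_j p_j \dist(u_j,E)^2 .
\end{equation}
Since $\lambda_1(\Pi) \geq p_1$, we have $\eta^2 \leq \omega$.

The \emph{fan} associated to $t$ consists of the vectors
\[
  v_j := (\cos\phi_j, \sin\phi_j, 0, \dots, 0), \qquad \phi_1 := 0, \quad \phi_{j+1} := \phi_j + \vartheta_j + \vartheta_{j+1}.
\]
When all $t_j$ equal $\sin\alpha$, we have $R = \sin\alpha/\sin(\pi/2n)$ and $\omega = 1 - 1/n$, and the fan is the configuration of Conjecture~\ref{conj:zone}.
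Finally, for $R<1$ let
\[
  L^2 := \frac{dR^2}{1-R^2}, \qquad \Phi := \frac{(1-R^2)^{(d-2)/2}}{1 + L + \omega L^2}.
\]

\begin{proposition}[Measure left by the fan]
\label{prop:fan}
The fan minimizes $U(\cdot,t)$ among configurations contained in a plane.
If $R \geq 1$, then $U(v,t) = 0$.
If $R<1$ and $d \geq 3$, then $U(v,t) \leq 5\Phi$.
\end{proposition}

\begin{proof}
For a planar configuration, condition on the length $\varrho$ of the projection of $x \sim \sigma_{d-1}$ to its plane.
If $\varrho \geq t_j$, the $j$th zone cuts two antipodal arcs of angle $2\arcsin(t_j/\varrho)$ from the circle of radius $\varrho$.
A union bound gives
\begin{equation}
\label{eq:fan}
  U(u,t) \geq \EE\bigg[\Big(1 - \frac{2}{\pi}\sum_j \arcsin(t_j/\varrho)\Big)\mathbf{1}\{\varrho > R\}\bigg].
\end{equation}
The arcs of the fan tile the circle of radius $R$.
The fan therefore covers all smaller circles and has disjoint arcs on all larger ones, so it attains equality.
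This proves the first two claims.

For $d \geq 3$ we have $\PP[\varrho > a] = (1-a^2)^{(d-2)/2}$, so $\EE(\varrho^2 - R^2)_+ = \frac{2}{d}(1-R^2)^{d/2}$.
On the event $\varrho > R$, put $h := 1 - R/\varrho \leq (\varrho^2 - R^2)/(2R^2)$.
Then $\EE[h \mid \varrho > R] \leq L^{-2}$.
The integrand in \eqref{eq:fan} equals
\[
  \frac{2}{\pi}\sum_j \big[\vartheta_j - \arcsin((1-h)\sin\vartheta_j)\big].
\]
By convexity of $\arcsin$, the $j$th bracket is at most $h\tan\vartheta_j \leq h\vartheta_j/(1-p_j)$, and is also at most $\arccos(1-h) \leq \frac{\pi}{2}\sqrt{h}$.
The first estimate bounds the integrand by $h/\omega$.
Using the second for $j=1$ and the first for $j>1$, where $p_j \leq 1/2$, bounds it by $3\sqrt{h}$.
Hence
\[
  U(v,t) \leq (1-R^2)^{(d-2)/2}\min\Big\{1, \frac{3}{L}, \frac{1}{\omega L^2}\Big\} \leq 5\Phi. \qedhere
\]
\end{proof}

\begin{theorem}[Volumetric zone theorem up to a constant]
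\label{thm:main}
There is an absolute constant $c>0$ such that, whenever $d \geq 3$ and $R<1$,
\[
  U(u,t) \geq c\,(1 + \omega\eta^2L^2)\,\Phi \geq \frac{c}{5}\,(1 + \omega\eta^2L^2)\,U(v,t).
\]
\end{theorem}

If $d=2$ or $R \geq 1$, Proposition~\ref{prop:fan} already gives $U(u,t) \geq U(v,t)$.
So the fan is optimal up to an absolute constant in all cases, and the least possible uncovered measure has order $\Phi$ when $d \geq 3$ and $R<1$.
Moreover, any configuration leaving less uncovered than the fan must have $\omega\eta^2L^2 \leq C$.

\section{A potential for the zone theorem}

The function replacing the quadratic in Bang's lemma will be
\[
  \chi(s) := |s| + \frac{1}{\pi}\arccos^2|s| - \frac{\pi}{4} \quad \text{for } s \in [-1,1].
\]

\begin{proposition}
\label{prop:chi}
The function $\chi$ is even and $C^2$, with $\chi(0) = 0$.
It satisfies $0 \leq \chi' \leq 1 - 2/\pi$ on $[0,1]$, and on $[-1,1]$ it satisfies
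\[
  \chi''(s) \geq \frac{2}{3\pi}, \qquad (1-s^2)\chi''(s) - s\chi'(s) = \frac{2}{\pi} - |s|.
\]
\end{proposition}

\begin{proof}
For $s = \cos\phi$ with $\phi \in (0,\pi/2]$, differentiation gives
\[
  \chi'(s) = 1 - \frac{2}{\pi}\cdot\frac{\phi}{\sin\phi},
  \qquad
  \chi''(s) = \frac{2}{\pi}\cdot\frac{\sin\phi - \phi\cos\phi}{\sin^3\phi}.
\]
Both expressions extend continuously to $\phi = 0$, and $\chi'(0) = 0$.
The regularity, the bounds on $\chi'$, and the identity follow.
For the bound on $\chi''$, note that
\[
  \sin\phi - \phi\cos\phi = \int_0^\phi \theta\sin\theta\,d\theta \geq \int_0^\phi \sin^2\theta\cos\theta\,d\theta = \frac{1}{3}\sin^3\phi. \qedhere
\]
\end{proof}

In the next lemma $p$ may be any vector of positive weights summing to 1, with $\eta$ defined by \eqref{eq:eta}.

\begin{lemma}[Maximizers avoid the zones]
\label{lem:kink}
Let $k_i \geq p_i$ and $a_i \in \RR$, and let $z$ maximize
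\[
  J(z) := \sum_i k_i|a_i + \la z,u_i\ra| - \sum_i p_i\,\chi(\la z,u_i\ra)
\]
over $\SS^{d-1}$.
If $|a_j|<1$, then the spherical distance from $z$ to $\{x \in \SS^{d-1} : a_j + \la x,u_j\ra = 0\}$ is at least
\[
  \frac{k_j\sqrt{1-a_j^2}}{\kappa}, \qquad \text{where } \kappa := \frac{2}{\pi}\Big(1 - \frac{\eta^2}{3}\Big) + \sum_i (k_i - p_i).
\]
\end{lemma}

\begin{proof}
Let $\ell$ be this distance.
It is attained along a great circle through $z$ and $u_j$.
Let $P$ be the plane of that circle, and parametrize the circle by arc length so that $z(0) = z$ and $a_j + \la z(\ell),u_j\ra = 0$.

Write $Z_i(\theta) := \la z(\theta),u_i\ra$ and $\Delta_i := \dist(u_i,P)$.
Then $Z_i'' = -Z_i$ and $Z_i^2 + (Z_i')^2 = 1 - \Delta_i^2$.
By Proposition~\ref{prop:chi},
\[
  \frac{d^2}{d\theta^2}\chi(Z_i) = \frac{2}{\pi} - |Z_i| - \Delta_i^2\,\chi''(Z_i) \leq \frac{2}{\pi}\Big(1 - \frac{\Delta_i^2}{3}\Big) - |Z_i|.
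\]
In the sense of distributions, $|a_i + Z_i|'' \geq -|Z_i|$.
For $i=j$ there is in addition an atom of mass $2\sqrt{1-a_j^2}$ at $\theta = \ell$, because $\Delta_j = 0$.
Since $\sum_i p_i\Delta_i^2 \geq \eta^2$, the function
\[
  \theta \mapsto J(z(\theta)) + \frac{\kappa}{2}\theta^2 - 2k_j\sqrt{1-a_j^2}\,(\theta - \ell)_+
\]
is convex on $\RR$.

It follows that $J(z(\theta))$ can only have upward jumps in its derivative, and that it has one at $\theta = \ell$.
At its maximum $\theta = 0$ it is therefore differentiable with derivative zero, and $\ell > 0$.
Convexity now gives
\[
  0 \geq J(z(2\ell)) - J(z(0)) \geq 2k_j\sqrt{1-a_j^2}\,\ell - 2\kappa\ell^2,
\]
which is the claim.
\end{proof}

\begin{theorem}[Stable zone theorem]
\label{thm:stable}
Let $d \geq 2$, and suppose that zones $Z(u_j,\alpha_j)$ with $\alpha_j \in (0,\pi/2]$ cover $\SS^{d-1}$.
Define $\eta$ by \eqref{eq:eta} with the weights $p_j = \alpha_j/\sum_i \alpha_i$.
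Then their total width satisfies
\[
  \sum_j 2\alpha_j \geq \frac{\pi}{1 - \eta^2/3}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:kink} with $k_i = p_i$ and $a_i = 0$.
The maximizer lies in some zone, and for that index $\alpha_j \geq \frac{\pi}{2}p_j/(1 - \eta^2/3)$.
\end{proof}

The linear dependence on $\eta^2$ cannot be improved.
Three mutually orthogonal zones with half-widths $\alpha$, $\alpha$, and $\arccos(\sqrt{2}\sin\alpha)$ cover $\SS^2$, and their total width is $\pi(1 + (2 - \sqrt{2} + o(1))\eta^2)$ as $\alpha \to 0$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:transport}

Lemma~\ref{lem:kink} finds one uncovered point on a sphere of roughly the critical radius.
To obtain volume, we apply it to spheres with varying centers $y$.
Moving the center introduces errors, which we absorb using the gain $\eta^2/3$ in the lemma.
A few zones may be far from central as seen from $y$, so we give those zones larger weights $k_j$.
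The main point is that these weights change the Jacobian by a bounded factor in every dimension.

We use the Bang map in the following form \cite[Lemma~3 and Corollary~4]{BP26}.
For $y \in \RR^d$, let $\varepsilon \in \{\pm1\}^n$ maximize $|y + \sum_j \varepsilon_jt_ju_j|$, with ties broken in a fixed order.
Then
\begin{equation}
\label{eq:bang}
  y \mapsto y + \sum_j \varepsilon_jt_ju_j
\end{equation}
is an injective piecewise translation of $\RR^d$ into $A$.

\subsection{Choice of centers}

In this subsection and the next, $d \geq 3$, $\omega>0$, and we rescale so that $R=1$, that is, $t_j = \sin\vartheta_j$.
Let $\delta>0$ be a sufficiently small absolute constant.
The constants $C$ in these two subsections do not depend on $\delta$.
Fix $0 < \tau \leq \delta^2\omega$ and put
\[
  s := \delta\omega\eta^2 + \delta^{-3}\tau^2.
\]
Using $\eta^2 \leq \omega$ and the AM--GM inequality,
\begin{equation}
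\label{eq:s}
  s \leq 2\delta\omega^2, \qquad \tau^2 \leq \delta^3s, \qquad \tau\sqrt{\omega}\,\eta \leq \delta s.
\end{equation}

Let $E$ be spanned by two top eigenvectors of $\Pi$, and write $u_j = u_j^E + u_j^\perp$ according to $\RR^d = E \oplus E^\perp$.
Define
\begin{align*}
  D &:= \{y' \in E : |\la y',u_1\ra| \leq s,\ |y'| \leq s/\omega\}, \\
  S &:= \{y'' \in E^\perp : (d-1)\tau^2 \leq |y''|^2 \leq d\tau^2\}.
\end{align*}
The set $D$ contains a rectangle of area $s^2/\omega$.
Since $\sum_{j>1}p_j = \omega$, every $y' \in D$ satisfies
\begin{equation}
\label{eq:D}
  |y'|^2 \leq s, \qquad \max_j p_j|\la y',u_j\ra| \leq s, \qquad \sum_j p_j|\la y',u_j\ra| \leq 2s.
\end{equation}

Next, define the even convex function
\[
  b(\xi) := 25(|\xi| - s)_+ + \frac{2}{s}(100\xi)^4,
\]
and let $b^*(\xi)$ be its Lipschitz constant on $[-|\xi|,|\xi|]$.
Thus $b^*(\xi) \leq C(|\xi| + |\xi|^3)/s$.
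For $y'' \in E^\perp$, set
\[
  \xi_j := \la y'',u_j\ra, \qquad k_j := p_j(1 + b(\xi_j)).
\]
Let $G$ be the set of $y'' \in S$ satisfying
\begin{equation}
\label{eq:G}
  \sum_j k_j|\xi_j| \leq \frac{s}{2}, \qquad \sum_j (k_j - p_j) \leq s, \qquad \sum_j p_j\,b^*(\xi_j) \leq \frac{1}{100}.
\end{equation}

\begin{lemma}[Most centers are good]
\label{lem:good}
We have $\vol_{d-2}(G) \geq \frac{1}{2}\vol_{d-2}(S)$.
\end{lemma}

\begin{proof}
We first check that $\sum_j p_j|u_j^\perp| \leq 3\sqrt{\omega}\,\eta$.
If $\omega \geq 1/4$, this follows from Cauchy--Schwarz and $\sum_j p_j|u_j^\perp|^2 = \eta^2$.
Otherwise, the terms with $j>1$ sum to at most $\sqrt{\omega}\,\eta$, and $|u_1^\perp|^2 \leq \omega/p_1 \leq 1/3$.
Since $E$ is invariant under $\Pi$, we have $\sum_j p_ju_j^\perp(u_j^E)^\top = 0$.
Therefore $p_1|u_1^\perp||u_1^E| \leq \sqrt{\omega}\,\eta$, and $|u_1^E| \geq 1/2$ gives the claim.

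For $y''$ uniform in $S$, the usual moment bounds on the sphere give $\EE|\xi_j|^m \leq C(\tau|u_j^\perp|)^m$ for $1 \leq m \leq 5$.
By \eqref{eq:s},
\[
  \EE\sum_j p_j|\xi_j|^m \leq C\tau^{m-1}\delta s \quad \text{for } 1 \leq m \leq 5.
\]
As $\tau^2 \leq s \leq 1$, the three sums in \eqref{eq:G} have expectations at most $C\delta s$, $C\delta s$, and $C\delta$, respectively.
Markov's inequality finishes the proof when $\delta$ is small.
\end{proof}

Our set of centers is $Y := \{y' + y'' : y' \in D,\ y'' \in G\}$.
By \eqref{eq:D} and \eqref{eq:G},
\begin{equation}
\label{eq:Y}
  \sum_j k_j|\la y,u_j\ra| \leq 4s \quad \text{for all } y \in Y.
\end{equation}

\subsection{Moving the centers into the uncovered set}

\begin{lemma}[Transport]
\label{lem:transport}
There is a set $A' \subseteq A$ with $\vol_d(A') \geq \frac{3}{4}\vol_d(Y)$ such that every $x \in A'$ satisfies
\begin{equation}
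\label{eq:shell}
  1 + (d-1)\tau^2 - C\delta^{-1}s \leq |x|^2 \leq 1 + (d + C\delta^{-3})\tau^2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\lambda_1(\Pi) < 1/5$, and let $A'$ be the image of $Y$ under \eqref{eq:bang}.
Since $t_j \leq \frac{\pi}{2}p_j$, the displacement $\zeta$ satisfies $|\zeta|^2 \leq \frac{\pi^2}{4}\lambda_1(\Pi) < 1/2$, and $|\la y,\zeta\ra| \leq Cs$ by \eqref{eq:Y}.
Hence $-Cs \leq |x|^2 - |y''|^2 \leq 1$.
In this case $\omega \geq \eta^2 \geq 3/5$, so $\delta^{-1}s \geq 1/3$, and \eqref{eq:shell} follows.

From now on, suppose $\lambda_1(\Pi) \geq 1/5$.
Put
\[
  r := \frac{1}{(1 + \frac{2}{9}\omega\eta^2)(1 - 32s)} \in \Big[\frac{4}{5},\frac{6}{5}\Big].
\]
For $y \in Y$, let $(z,q) \in \SS^{d-1} \times \RR^d$ be any maximizer of
\[
  J_y(z,q) := \sum_j k_j|\la y + rz + q,u_j\ra| - r\sum_j p_j\,\chi(\la z,u_j\ra) - \frac{|q|^2}{2s},
\]
and let $x := y + rz + q$.
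We take $A'$ to be the set of all points $x$ obtained in this way.

Choose signs with $\varepsilon_j\la x,u_j\ra \geq 0$, and set $w := \sum_j \varepsilon_jk_ju_j$.
Writing each absolute value as a maximum over a sign and optimizing in $q$ shows that $q = sw$, and that $\varepsilon$ maximizes $\la y + rz,w\ra + \frac{s}{2}|w|^2$.
Comparing with the signs obtained by flipping $\varepsilon_j$ gives
\begin{equation}
\label{eq:flip}
  |\la x,u_j\ra| \geq sk_j > 0 \quad \text{for all } j.
\end{equation}
Also $|q| \leq s(1+s) \leq 2s$.
With $q$ fixed, $z$ maximizes the function $J$ of Lemma~\ref{lem:kink} with $a_j := \la y + q,u_j\ra/r$.

\medskip
\noindent\emph{Step 1: $x$ belongs to $A$.}
If $|\xi_j| \geq 1/100$, then $sk_j \geq 2p_j \geq t_j$, and \eqref{eq:flip} gives $|\la x,u_j\ra| \geq t_j$.

Suppose instead that $|\xi_j| < 1/100$, and put $\beta := 25(|\xi_j| - s)_+ \leq 1/4$.
We have $|a_j| \leq \frac{5}{4}(|\xi_j| + |\la y',u_j\ra| + 2s)$.
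Together with \eqref{eq:D}, this gives
\begin{equation}
\label{eq:loss}
  3s + 2a_j^2 + 3p_j|a_j| \leq 4|\xi_j| + 25s \leq \frac{\beta}{5} + 29s.
\end{equation}
In particular, $|a_j|<1$.
Define
\[
  \theta_1 := \vartheta_j\Big(1 + \frac{\eta^2}{3}\Big), \qquad \theta_2 := \theta_1(1+\beta), \qquad \ell_0 := \theta_2(1 - 3s - a_j^2).
\]
By Lemma~\ref{lem:kink} and \eqref{eq:G}, the distance $\ell$ in that lemma satisfies
\[
  \ell \geq \frac{\vartheta_j(1+\beta)\sqrt{1-a_j^2}}{1 - \eta^2/3 + \pi s/2} \geq \ell_0.
\]

We now bound $\sin\ell_0$ from below.
Since $\eta^2 \leq \omega \leq 1-p_j$, we have $\pi/2 - \theta_1 \geq \pi\omega/3$, and so $\cos\theta_1 \geq 2\omega/3$.
Concavity of the sine then gives $\sin\theta_1 \geq t_j(1 + \frac{2}{9}\omega\eta^2)$.
If $\beta>0$, then $|\xi_j|>s$, so $p_j<1/2$ by \eqref{eq:G}.
In that case $\theta_2 \leq \frac{\pi}{4}\cdot\frac{7}{6}\cdot\frac{5}{4}$ and $\cos\theta_2 \geq 2/5$.
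Whether or not $\beta = 0$, we therefore have $\theta_2 \leq \min\{\pi/2, 3p_j\}$ and $\sin\theta_2 \geq (1 + \frac{2}{5}\beta)\sin\theta_1$.
Using concavity once more,
\begin{equation}
\label{eq:sin}
  \sin\ell_0 \geq t_j\Big(1 + \frac{2}{9}\omega\eta^2\Big)\Big(1 + \frac{2}{5}\beta\Big)(1 - 3s - a_j^2).
\end{equation}

Replacing $u_j$ by $-u_j$ if necessary, assume $\la x,u_j\ra > 0$, and let $\varphi := \arcsin a_j$.
The latitude of $z$ relative to the pole $u_j$ is $\ell - \varphi$, which lies between $\ell_0 - \varphi$ and $\pi/2$.
Thus
\begin{align*}
  \frac{\la x,u_j\ra}{r}
  &\geq \sin\varphi + \sin(\ell_0 - \varphi) \\
  &= \sin\ell_0\Big(\cos\varphi + a_j\tan\frac{\ell_0}{2}\Big)
  \geq \sin\ell_0\,(1 - a_j^2 - 3p_j|a_j|).
\end{align*}
Combining this with \eqref{eq:loss} and \eqref{eq:sin},
\[
  \la x,u_j\ra \geq t_j\,\frac{(1 + \frac{2}{5}\beta)(1 - \frac{1}{5}\beta - 29s)}{1 - 32s} \geq t_j.
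\]

\medskip
\noindent\emph{Step 2: the Lagrange multiplier is bounded below.}
Write $Z_j := \la z,u_j\ra$.
By \eqref{eq:flip}, $J$ is differentiable at $z$, so for some $\mu \in \RR$,
\begin{equation}
\label{eq:lagrange}
  \mu z = w - \sum_j p_j\,\chi'(Z_j)\,u_j.
\end{equation}
By \eqref{eq:Y}, $\sum_j k_j|a_j| \leq Cs$.
Also $\varepsilon_jZ_j = |a_j + Z_j| - \varepsilon_ja_j \geq |Z_j| - 2|a_j|$.
Taking the inner product of \eqref{eq:lagrange} with $z$ and using $|\chi'| \leq 1 - 2/\pi$ gives
\[
  \mu \geq \frac{2}{\pi}\sum_j p_j|Z_j| - Cs.
\]
Let $e$ be a top unit eigenvector of $\Pi$.
Since $0 \leq \chi(a) \leq (1 - 2/\pi)|a|$,
\[
  \sum_j p_j|Z_j| + Cs \geq J(z) \geq J(e) \geq \frac{2}{\pi}\sum_j p_j|\la e,u_j\ra| - Cs \geq \frac{2}{\pi}\lambda_1(\Pi) - Cs.
\]
Therefore $\mu \geq 4/(5\pi^2) - Cs \geq 1/20$.

\medskip
\noindent\emph{Step 3: the norm of $x$.}
Taking the inner product of \eqref{eq:lagrange} with $y$ and using \eqref{eq:Y} gives $|\la y,z\ra| \leq Cs$.
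Likewise $|\la y,q\ra| \leq Cs$.
Since $|y'|^2 \leq s$ and $|q| \leq 2s$, it follows that
\[
  \big||x|^2 - |y''|^2 - r^2\big| \leq Cs.
\]
The definition of $r$ gives $1 - \omega\eta^2 \leq r^2 \leq 1 - \frac{1}{5}\omega\eta^2 + Cs$.
The lower bound in \eqref{eq:shell} follows from $\omega\eta^2 \leq \delta^{-1}s$.
The upper bound follows because $Cs \leq \frac{1}{5}\omega\eta^2 + C\delta^{-3}\tau^2$ when $\delta$ is small.

\medskip
\noindent\emph{Step 4: the volume of $A'$.}
For $\varepsilon \in \{\pm1\}^n$, let $Y_\varepsilon$ be the set of $y \in Y$ for which some maximizer has signs $\varepsilon$.
These sets cover $Y$, and they are relatively closed in $Y$ by Step~1 and continuity.
Fix $\varepsilon$, take $y,\tilde{y} \in Y_\varepsilon$, and choose a maximizer with these signs for each.
Subtract the two instances of \eqref{eq:lagrange} and take the inner product with $z - \tilde{z}$.
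As $\chi'$ is increasing and $|z| = |\tilde{z}| = 1$,
\[
  \la w - \tilde{w}, z - \tilde{z}\ra \geq \la \mu z - \tilde{\mu}\tilde{z}, z - \tilde{z}\ra = \frac{\mu + \tilde{\mu}}{2}|z - \tilde{z}|^2 \geq \frac{1}{20}|z - \tilde{z}|^2.
\]
Hence the displacement $\zeta := rz + sw$ satisfies
\begin{equation}
\label{eq:lip}
  |\zeta - \tilde{\zeta}| \leq 25\,|w - \tilde{w}|.
\end{equation}
With $\varepsilon$ fixed, $w$ is an explicit function of $y$, so $\zeta$ is a function of $y \in Y_\varepsilon$ as well.
By \eqref{eq:G},
\[
  |w - \tilde{w}| \leq \sum_j p_j\big(b^*(\xi_j) + b^*(\tilde{\xi}_j)\big)|y - \tilde{y}| \leq \frac{1}{50}|y - \tilde{y}|.
\]
Thus $\zeta$ is $\frac{1}{2}$-Lipschitz on $Y_\varepsilon$, and $y \mapsto y + \zeta(y)$ is injective there.

Extend $\zeta$ to a Lipschitz map on $\RR^d$.
Almost every $y \in Y_\varepsilon$ is a density point at which both $\zeta$ and $w$ are differentiable.
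At such a point, \eqref{eq:lip} gives $|D\zeta\,h| \leq 25|Dw\,h|$ for every $h \in \RR^d$, so each singular value of $D\zeta$ is at most 25 times the corresponding one of $Dw$.
By \eqref{eq:G}, the matrix
\[
  Dw = \sum_j \varepsilon_jp_j\,b'(\xi_j)\,u_j(u_j^\perp)^\top
\]
has trace norm at most $1/100$.
So $D\zeta$ has trace norm at most $1/4$.
The moduli of its eigenvalues then sum to at most $1/4$, and $|\det(I + D\zeta)| \geq 3/4$.

By the area formula, the image of $Y_\varepsilon$ has volume at least $\frac{3}{4}\vol_d(Y_\varepsilon)$.
Images for different $\varepsilon$ are disjoint, since $\varepsilon$ is the sign vector of the $\la x,u_j\ra$.
Summing over $\varepsilon$ completes the proof.
\end{proof}

\subsection{Passing to the sphere}

The constant $\delta$ is now fixed, and $c$ and $C$ may depend on it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second inequality is Proposition~\ref{prop:fan}, so we prove the first.

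Suppose that $\omega L \geq \delta^{-2}$.
Rescale so that the critical radius is 1 and the sphere has radius $\rho := 1/R$.
Let $K$ be the absolute constant $C\delta^{-3}$ in \eqref{eq:shell}, and define $\tau$ by $\rho^2 = 1 + (d+K)\tau^2$.
Then
\[
  \tau^2 = \frac{d}{d+K}\cdot\frac{1}{L^2}, \qquad \frac{d\tau^2}{\rho^2} = \frac{d}{d+K}(1-R^2).
\]
In particular $\tau \leq \delta^2\omega$, so the preceding lemmas apply.
Since $1 - (1 - 1/d)^{(d-2)/2} \geq 1/7$ for $d \geq 3$, they give
\[
  \vol_d(A') \geq c\,\frac{s^2}{\omega}\,\vol_{d-2}(B^{d-2})\,(d\tau^2)^{(d-2)/2}.
\]
By \eqref{eq:shell}, $A'$ lies in the shell $\{\rho^2 - Cs \leq |x|^2 \leq \rho^2\}$, whose volume is at most
\[
  Cds\,\rho^{d-2}\vol_d(B^d) = 2\pi Cs\,\rho^{d-2}\vol_{d-2}(B^{d-2}).
\]
The set $A$ is preserved by dilations with factor at least 1.
It therefore occupies at most a fraction $U(u,t)$ of this shell.
Dividing, and using $(1 + K/d)^{d/2} \leq e^{K/2}$,
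\begin{equation}
\label{eq:large}
  U(u,t) \geq c\,\frac{s}{\omega}\Big(\frac{d\tau^2}{\rho^2}\Big)^{(d-2)/2} \geq c\,\frac{1 + \omega\eta^2L^2}{\omega L^2}\,(1-R^2)^{(d-2)/2}.
\end{equation}
This proves the theorem in the present case.

Suppose now that $\omega L < \delta^{-2}$.
Then $\omega\eta^2L^2 \leq \omega^2L^2 \leq C$, so it suffices to show
\begin{equation}
\label{eq:small}
  U(u,t) \geq c\,\frac{(1-R^2)^{(d-2)/2}}{1+L}.
\end{equation}
Let $H := 2\delta^{-2}$ and define $R' \in (R,1)$ by $1 - R'^2 = (1-R^2)/(1 + H^2/d)$.
Add two zones with arbitrary normals and a common width chosen so that the critical radius becomes $R'$.
This can only decrease the uncovered measure.
Marking the new parameters with primes, we compute
\[
  L'^2 = L^2 + H^2 + \frac{H^2L^2}{d}, \qquad 1 - \frac{R^2}{R'^2} = \frac{H^2}{L'^2}.
\]
In particular, $H \leq L' \leq C(1+L)$.
The added zones have weights at most $1/2$.
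Each original zone has $\sin\vartheta_j' = (R/R')\sin\vartheta_j$, and hence
\[
  \frac{H}{L'} \leq \cos\vartheta_j' \leq \cos\vartheta_j + \frac{H}{L'}.
\]
By \eqref{eq:cos}, it follows that $H/(2L') \leq \omega' \leq \frac{\pi}{2}\omega + H/L'$.
Thus $\delta^{-2} \leq \omega'L' \leq C$.
Applying \eqref{eq:large} to the enlarged configuration gives
\[
  U(u,t) \geq c\,\frac{(1-R'^2)^{(d-2)/2}}{L'} \geq c\,e^{-H^2/2}\,\frac{(1-R^2)^{(d-2)/2}}{L'},
\]
which implies \eqref{eq:small}.
\end{proof}

\section{Gaussian minima}

Given a correlation matrix $\Sigma$, choose unit vectors $u_j$ with Gram matrix $\Sigma$.
Given thresholds $t_j>0$, define $R$, $\omega$, $\eta$, and the fan $v$ as in Section~\ref{sec:fan}, and let $\Sigma^{\mathrm{fan}}$ be the Gram matrix of the fan.

\begin{theorem}[Arbitrary thresholds]
\label{thm:gauss}
There is an absolute constant $c>0$ such that, for $g \sim \N(0,\Sigma)$ and $h \sim \N(0,\Sigma^{\mathrm{fan}})$,
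\[
  \PP[|g_j| \geq t_j \text{ for all } j] \geq c\,(1 + \omega\eta^2R^2)\,\PP[|h_j| \geq t_j \text{ for all } j].
\]
\end{theorem}

\begin{proof}
Embed the $u_j$ in $\RR^d$ and apply Theorem~\ref{thm:main} with thresholds $t_j/\sqrt{d}$.
This does not change $\omega$, $\eta$, or the fan, and $L \to R$ as $d \to \infty$.
For $x \sim \sigma_{d-1}$, the vectors $(\sqrt{d}\la x,u_j\ra)_j$ and $(\sqrt{d}\la x,v_j\ra)_j$ converge in law to $g$ and $h$.
The boundaries of the two events have probability zero, so the inequality passes to the limit.
\end{proof}

\begin{corollary}
\label{cor:gauss}
There are absolute constants $c,C>0$ such that the following hold for every $n \times n$ correlation matrix $\Sigma$, where $T(\Sigma) := \sum_{i \geq 3}\lambda_i(\Sigma)$.
\begin{enumerate}
  \item For all $t \geq 0$, we have $\PP[M(\Sigma) \geq t] \geq c\,(1 + nt^2T(\Sigma))\,\PP[M(\Scos) \geq t]$.
  In particular, the inequality of Conjecture~\ref{conj:gauss} holds whenever $nt^2T(\Sigma) \geq C$.
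  \item For all $p>0$, we have $\EE[M(\Sigma)^p] \geq c\,\EE[M(\Scos)^p]$.
  \item $M(\Scos)^2$ is stochastically dominated by $M(\Sigma)^2 + C/n^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The cases $n=1$ and $t=0$ are trivial.
Otherwise, for equal thresholds we have $\Sigma^{\mathrm{fan}} = \Scos$, $\omega \geq 1/2$, $\eta^2 = T(\Sigma)/n$, and $R = t/\sin(\pi/2n) \geq 2nt/\pi$.
This gives the first claim, and integrating it against $pt^{p-1}\,dt$ gives the second.

For the third, Proposition~2.1 of \cite{Kun26} states that $M(\Scos)$ has the law of $W\sin\theta$, where $W^2$ is chi-squared with two degrees of freedom and $\theta$ is independent and uniform on $[0,\pi/2n]$.
Hence, for $a \geq 0$,
\[
  \PP[M(\Scos)^2 \geq t^2 + a] = \EE\exp\Big(-\frac{t^2 + a}{2\sin^2\theta}\Big) \leq e^{-2n^2a/\pi^2}\,\PP[M(\Scos) \geq t].
\]
Choosing $a = C/n^2$ so that the exponential factor equals $c$, the first claim bounds the right side by $\PP[M(\Sigma)^2 \geq t^2]$.
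\end{proof}

When $\Sigma$ has no large eigenvalue, the Bang map alone proves the conjecture at every threshold.

\begin{theorem}[Conjecture~\ref{conj:gauss} for small operator norm]
\label{thm:spread}
If $\Sigma$ is an $n \times n$ correlation matrix with $\|\Sigma\| \leq n/5$, then $\PP[M(\Sigma) \geq t] > \PP[M(\Scos) \geq t]$ for all $t>0$.
\end{theorem}

\begin{proof}
Put $a := 2nt/\pi$ and $m_0 := \sqrt{\pi/2}$.
The displacement $\zeta$ of the map \eqref{eq:bang} satisfies $|\zeta|^2 \leq nt^2\|\Sigma\|$ and $\la y,\zeta\ra \leq t\sum_j|\la y,u_j\ra|$.
Taking $y$ standard Gaussian, changing variables, and applying Jensen's inequality,
\[
  \PP[M(\Sigma) \geq t] \geq \EE\,e^{-\la y,\zeta\ra - |\zeta|^2/2} \geq \exp\Big(-m_0a - \frac{\pi^2}{40}a^2\Big).
\]
With $W$ and $\theta$ as above,
\[
  \PP[M(\Scos) \geq t] \leq \PP[W\theta \geq t] = \EE(1 - a/W)_+ = e^{-a^2/2}\,\EE\,e^{-aW}.
\]
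Since $\pi^2<10$, it is enough to prove that $\EE\,e^{-aW} \leq \exp(-m_0a + a^2/4)$ for $a \geq 0$.

Write $\EE_a$ for expectation under the density proportional to $x\,e^{-x^2/2 - ax}$ on $(0,\infty)$, and let $m(a)$ and $V(a)$ be its mean and variance.
The logarithmic derivative of $\EE\,e^{-aW}$ is $-m(a)$, and $m(0) = m_0$.
So it suffices to show that $f(a) := m(a) + a/2$ never falls below $m_0$.
We have $m' = -V$, and integration by parts gives $\EE_aW^2 = 2 - am(a)$.
Therefore
\[
  f' = \frac{1}{2} - V = f^2 - \frac{3}{2} - \frac{a^2}{4}.
\]
In particular $f'(0)>0$.
Suppose that $f$ first returns to $m_0$ at some $a_1>0$.
Integrating over $[0,a_1]$ gives $0 \geq \frac{\pi - 3}{2}a_1 - \frac{1}{12}a_1^3$, so $a_1>0.9$, and
\[
  V(a_1) = 2 - \frac{\pi}{2} + \frac{a_1^2}{4} > 0.63.
\]
On the other hand, $\EE_aW^2$ decreases in $a$, so $\EE_{a_1}W^2 \leq 2 - 0.9(m_0 - 0.45) < 1.28$.
The Brascamp--Lieb inequality \cite{BL76} bounds the variance of a density $e^{-\psi}$ with $\psi''>0$ by the expectation of $1/\psi''$.
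Here $\psi''(x) = 1 + x^{-2}$, so Jensen's inequality gives
\[
  V(a_1) \leq \EE_{a_1}\frac{W^2}{1 + W^2} < \frac{1.28}{2.28} < 0.57,
\]
a contradiction.
\end{proof}

Theorem~\ref{thm:spread} applies to the Gram matrix of every unit-norm tight frame in dimension at least 5.
This includes the regular simplex for $n \geq 6$, so Litvak's original conjecture fails for every $n \geq 6$ and every $p>0$.

\section{Discussion}
\label{sec:discussion}

\subsection{Related work}

The two conjectures, the cosine matrix, and the law of $M(\Scos)$ are due to Kunisky \cite{Kun26}.
The covering problem behind them was posed by Fejes T\'{o}th \cite{FT73}.
Jiang and Polyanskii \cite{JP17} solved it for arbitrary widths and showed that equality forces coplanar normals.
Their proof combines Bang's lemma \cite{Ban51} with repeated merging of zones.
Theorem~\ref{thm:stable} is a quantitative form of this coplanarity, and its proof uses no merging.
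The idea of maximizing a function on the sphere and then examining it along one great circle comes from the polynomial proofs of Ortega-Moreno \cite{OM21}, Zhao \cite{Zha22}, and Glazyrin, Karasev, and Polyanskii \cite{GKP23}.

The closest earlier volume bound is that of Bakaev and Polyanskii \cite{BP26}.
They showed that planks of given total width cover no more of a ball than one central plank of that width, and we take from them the use of Bang's lemma as a volume-preserving map.
Letting the dimension grow in their theorem gives $\PP[|g_j| \geq t_j \text{ for all } j] \geq \PP[|g_1| \geq \sum_j t_j]$.
Their theorem is sharp when planks may be placed side by side.
For central planks, Theorem~\ref{thm:gauss} replaces $\sum_j t_j$ in the exponent by the critical radius $R$, which is the correct value.
The map of Lemma~\ref{lem:transport} modifies theirs by changing the cost function, in the spirit of optimal transport with convex costs \cite{GM96}.
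Estimating a set of maximizers through a Jacobian is the idea of the Alexandrov--Bakelman--Pucci method.

In their proof of the Gaussian product inequality, Ouimet and Greaves \cite{OG26} showed that $\EE\exp(-\frac{1}{2}\sum_j c_j^2/g_j^2) \geq \exp(-\sum_j c_j)$ for all $c_j>0$.
Like the plank bound, this yields $\EE[M(\Sigma)^p] \geq n^{-p}\,\EE|g_1|^p$.
For $n \geq 2$, that estimate falls short of $\EE[M(\Scos)^p]$ by a factor growing exponentially in $p$, whereas the loss in Corollary~\ref{cor:gauss} is independent of $p$.

\subsection{What remains open}

We have not tried to optimize the constants, and our argument does not give $c=1$.
The results do restrict any counterexample to Conjecture~\ref{conj:gauss} at a threshold $t$: it must have $\|\Sigma\| > n/5$ and $T(\Sigma) \leq C/(nt^2)$, and it can improve the tail by at most a bounded factor.
Theorem~\ref{thm:main} also suggests extending Conjecture~\ref{conj:zone} to the statement $U(u,t) \geq U(v,t)$ for arbitrary widths, which we leave open.

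\subsection{AI assistance}

This note was written by an AI language model.
None of its proofs depends on a computer calculation.

\begin{thebibliography}{GKP23}

\bibitem[BP26]{BP26}
E.~Bakaev and A.~Polyanskii.
Optimal partial plank coverings.
arXiv:2607.27483, 2026.

\bibitem[Ban51]{Ban51}
T.~Bang.
A solution of the ``plank problem''.
\emph{Proc. Amer. Math. Soc.}, 2:990--993, 1951.

\bibitem[BL76]{BL76}
H.~J.~Brascamp and E.~H.~Lieb.
On extensions of the Brunn--Minkowski and Pr\'{e}kopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[FT73]{FT73}
L.~Fejes T\'{o}th.
Exploring a planet.
\emph{Amer. Math. Monthly}, 80:1043--1044, 1973.

\bibitem[GM96]{GM96}
W.~Gangbo and R.~J.~McCann.
The geometry of optimal transportation.
\emph{Acta Math.}, 177:113--161, 1996.

\bibitem[GKP23]{GKP23}
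A.~Glazyrin, R.~Karasev, and A.~Polyanskii.
Covering by planks and avoiding zeros of polynomials.
\emph{Int. Math. Res. Not.}, 2023.

\bibitem[JP17]{JP17}
Z.~Jiang and A.~Polyanskii.
Proof of L\'{a}szl\'{o} Fejes T\'{o}th's zone conjecture.
\emph{Geom. Funct. Anal.}, 27:1367--1377, 2017.

\bibitem[Kun26]{Kun26}
D.~Kunisky.
A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture.
arXiv:2605.02023, 2026.

\bibitem[Lit18]{Lit18}
A.~E.~Litvak.
Around the simplex mean width conjecture.
In \emph{Analytic Aspects of Convexity}, Springer, 2018.

\bibitem[OM21]{OM21}
O.~Ortega-Moreno.
An optimal plank theorem.
\emph{Proc. Amer. Math. Soc.}, 149:1225--1237, 2021.

\bibitem[OG26]{OG26}
F.~Ouimet and D.~Greaves.
A proof of the strong Gaussian product inequality conjecture.
arXiv:2609.20234, 2026.

\bibitem[Zha22]{Zha22}
Y.~Zhao.
Exploring a planet, revisited.
\emph{Amer. Math. Monthly}, 129:678--680, 2022.

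\end{thebibliography}

\end{document}
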